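# A Log-Rank Bound on the Gap between Deterministic and Nondeterministic Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the minimum depths $h^d$ and $h^a$ of DDTs (Deterministic Decision Trees) and NDTs (Nondeterministic Decision Trees) for a task whose solution is defined on all tuples of feature values. Splitting the features into two groups turns the task into a matrix. We prove that $h^d\le 2h^a(1+\mathbb E\log_2 r)$ for every nonconstant task, where $r$ is the rank of this matrix for a uniformly random split. The solutions may be encoded by distinct vectors over any field. The bound has no additional dependence on the number of features or of their values, and it is optimal up to a constant factor. In particular, a large ratio $h^d/h^a$ forces large deterministic communication complexity on average over the splits. The proof shows that mean log-rank can guide a greedy algorithm for every such task, although it lacks the diminishing-returns property of the usual uncertainty measures. We also bound the average depth under product distributions with a positive lower bound on the probabilities of feature values, and give applications to DRSs (Decision Rule Systems). The results concern depth; polynomial running time is not claimed.

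## Keywords

Deterministic Decision Tree, Nondeterministic Decision Tree, Decision Rule System, Uncertainty Measure, Matrix Rank, Communication Complexity

## 1. Introduction

A decision rule justifies a solution by exhibiting a few feature values. A decision tree has to find such values by asking for them. How much more the search costs than the justification is a basic question in the study of DRSs (Decision Rule Systems) and decision trees [1] [2].

In this paper, we study this question for an arbitrary solution map $\varphi$ defined on all of $E_k^n$, where $E_k=\{0,\dots,k-1\}$. Let $h^d(\varphi)$ and $h^a(\varphi)$ be the minimum depths of a DDT (Deterministic Decision Tree) and an NDT (Nondeterministic Decision Tree) computing $\varphi$. For Boolean functions, these are the query complexity $D$ and the certificate complexity $C$.

Durdymyradov and Moshkov [1] give two upper bounds. The first is $h^d\le (h^a)^2$, which extends the Boolean result of [3]-[5] (see the survey [6]). The second is $h^d\le h^a\ln\gamma(\varnothing)+1$, where $\gamma$ is an uncertainty measure for the task. This is an integer potential with diminishing returns that vanishes exactly when the solution is known. The second bound can be much stronger, but a small measure has to be found for each task. In [1], one is found for the recognition of applicable rules and sets of rules. Potentials of the same kind are studied in [7]-[9].

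We show that one construction serves all tasks. For a set $P$ of features, arrange the values of $\varphi$ in a matrix $M_P$. Its rows correspond to the values of the features in $P$, and its columns to the values of the remaining features. For a nonconstant total Boolean function $g$, our main result (Theorem 7) implies that, over every field,

$$D(g)\le 2\,C(g)\,\bigl(1+\mathbb E_P\log_2\operatorname{rank}M_P\bigr),\tag{1}$$

where $P$ is uniformly random. The theorem holds for any $k$ and any set of solutions encoded by distinct vectors. The factor 2 cannot be replaced by a constant smaller than 1, even when the ratio $h^d/h^a$ is arbitrarily large.

Thus, nondeterminism gives a large saving only for maps that are hard in the sense of communication complexity. Suppose that two players, who share the features at random, can compute $\varphi$ deterministically with $c$ bits on average over the splits. Then $h^d\le 2h^a(c+1)$. Similar bounds follow for maps of small tensor rank, maps computable in one pass with small memory in a random order of features, and maps computed by shallow trees with counting queries.

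The closest earlier bounds known to us use polynomial degree. Midrijānis [10] proved $D\le bs\cdot\deg$, where the block sensitivity $bs$ is at most $C$. Bounds with nondeterministic and rational degree were obtained in [11] [12]. Over the reals, $\log_2\operatorname{rank}M_P=O(\deg g)$, so (1) contains $D=O(C\deg)$, although it does not contain the refinement with $bs$. The log-rank can be exponentially smaller than the degree over every field. It can also be exponentially smaller than the logarithm of the number of conjunctions in a linear representation, a parameter studied in [13].

The proof starts from a classical fact, used by Lovász and Saks [14] and by Nisan and Wigderson [15] to construct communication protocols. If a matrix has a zero submatrix, then the rows or the columns through this submatrix have at most half of the rank. A related halving of Fourier sparsity is used for parity decision trees in [16]. Ranks under random splits appear in arithmetic complexity [17], and communication under random splits is studied in [18].

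The halving fact does not by itself help a decision tree, because the features of a certificate may turn out to have other values. Our new step is an exchange inequality (Lemma 2), which transfers the halving to every possible answer. It is proved by moving one feature at a time across the split. The error terms refer to neighboring splits, and after averaging they become exactly the quantities that the greedy algorithm of [1] examines.

The rest of the paper is organized as follows. Section 2 contains the definitions, and Section 3 discusses three examples. Section 4 proves the exchange inequality. Section 5 describes and analyzes the greedy algorithm. Section 6 proves the main theorem and derives its consequences. Section 7 contains a short conclusion.

## 2. Definitions

In this section, we recall the notions from [1] that we need and define the ranks associated with a task.

### 2.1. Tasks and Decision Trees

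Let $n\ge1$, $k\ge2$, and $[n]=\{1,\dots,n\}$. The features $f_1,\dots,f_n$ take values in $E_k$.

**Definition 1** *An equation system is a set $\alpha$ of equations $f_i=b$ with $b\in E_k$. It is consistent if it assigns at most one value to each feature.*

We denote by $ES^+$ the set of consistent systems. For $\alpha\in ES^+$, let $I(\alpha)$ be the set of indices of its features, and let $E_k^n(\alpha)$ be the set of tuples satisfying it. For $\bar x\in E_k^n$ and $I\subseteq[n]$, put $\bar x_I=\{f_i=x_i:i\in I\}$. We abbreviate $\bar x_{\{i\}}$ to $\bar x_i$.

A *decision rule* has the form $(f_{i_1}=b_1)\wedge\dots\wedge(f_{i_l}=b_l)\to d$, with pairwise different features. Its *length* is $l\geq 1$ and its *decision* is $d$. It is *applicable* for the tuples that satisfy its left part. A DRS is a finite nonempty set of rules.

**Definition 2** *A solution map is a function $\varphi$ defined on all of $E_k^n$. The corresponding task is to find $\varphi(\bar b)$ for an unknown tuple $\bar b$ by querying feature values.*

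Throughout the paper, $\varphi$ is nonconstant. A system $\alpha\in ES^+$ is *terminal* if $\varphi$ is constant on $E_k^n(\alpha)$. A feature $f_i$ is *essential for $\alpha$* if two tuples in $E_k^n(\alpha)$ that differ only in position $i$ have different solutions.

A DDT solving the task queries features adaptively and stops with a terminal system. An NDT solving the task is a collection of paths whose equation systems are terminal and together cover $E_k^n$. The depth of a tree is the maximum number of features on a path. We denote the minimum depths by $h^d(\varphi)$ and $h^a(\varphi)$.

Let $c(\bar b)$ be the minimum size of a set $I$ such that $\bar b_I$ is terminal. Then $h^a(\varphi)=\max_{\bar b}c(\bar b)$ (Lemma 2 of [1]).

**Definition 3** *For a probability distribution $\mu$ on $E_k^n$, let $h^a_\mu(\varphi)=\mathbb E_{\bar b\sim\mu}\,c(\bar b)$. Let $h^d_\mu(\varphi)$ be the minimum expected number of queries of a DDT solving the task.*

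### 2.2. Splits and Ranks

**Definition 4** *An encoding of $\varphi$ is a map $\Phi:E_k^n\to V$, where $V$ is a vector space over some field, such that $\Phi(\bar a)=\Phi(\bar b)$ if and only if $\varphi(\bar a)=\varphi(\bar b)$.*

Every solution map has an encoding over every field, since different solutions can be sent to different basis vectors. A Boolean function is its own encoding.

A *split* is a subset $P\subseteq[n]$, and its two *sides* are $P$ and $[n]\setminus P$. We denote by $P^i$ the split obtained by moving $i$ to the other side. The symbol $\mathbb E_P$ denotes the average over all $2^n$ splits.

The matrix $M_P(\Phi)$ has rows $u\in E_k^P$, columns $v\in E_k^{[n]\setminus P}$, and entries $\Phi(u,v)$. A row is a vector with components in $V$, and the rank of the matrix is the dimension of the span of its rows. For $\alpha\in ES^+$, let $M_P(\Phi,\alpha)$ be the submatrix formed by the rows and columns that agree with $\alpha$.

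**Definition 5** *The affine rank $\rho_P(\alpha)$ is the dimension of the span of the differences of rows of $M_P(\Phi,\alpha)$. Put $\ell(0)=0$ and $\ell(t)=1+\log_2t$ for $t\ge1$. The mean log-rank of $\Phi$ is*

$$\Lambda(\Phi)=\mathbb E_P\,\ell\bigl(\rho_P(\varnothing)\bigr).$$

The affine rank does not exceed the rank, and it is less than the number of distinct rows. In particular,

$$\Lambda(\Phi)\le 1+\mathbb E_P\log_2\operatorname{rank}M_P(\Phi).\tag{2}$$

## 3. Preliminary Discussion

Our aim is the inequality $h^d(\varphi)\le2h^a(\varphi)\Lambda(\Phi)$. We first consider three examples with $k=2$.

The first example shows that the inequality is nearly tight for every integer value of $h^d/h^a$ allowed by the quadratic bound. Let $S_{t,q}$ consist of $t$ rules of length $q$ on pairwise disjoint sets of features, with all conditions of the form $f_i=1$. Let $\varphi_{t,q}$ be 1 if some rule is applicable and 0 otherwise.

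**Proposition 1** *Let $q\ge t\ge1$. Then $h^a(\varphi_{t,q})=q$, $h^d(\varphi_{t,q})=tq$, and $\Lambda(\varphi_{t,q})\le t+1$ over every field. Hence*

$$h^d(\varphi_{t,q})\ge\frac{t}{t+1}\,h^a(\varphi_{t,q})\,\Lambda(\varphi_{t,q}).$$

*Proof.* To certify the solution 1, it is necessary and sufficient to exhibit the $q$ conditions of one rule. To certify 0, it suffices to exhibit one zero in each of the $t$ rules. Thus $h^a=q$.

Suppose that every query is answered by 1, except that the last unqueried feature of each rule receives 0. Both solutions remain possible until all $tq$ features have been queried. Thus $h^d=tq$.

If $z_j$ is the indicator of the $j$th rule, then $\varphi_{t,q}=1-\prod_j(1-z_j)$. This is a linear combination of $2^t-1$ conjunctions, each of which has rank one for every split. □

This example also explains why we average over splits. List the features rule by rule, and let $P$ be a prefix of the list. Then $M_P$ has at most three distinct rows. Small rank for all prefixes of one order therefore does not bound $h^d/h^a$.

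The second example compares rank with other parameters. Let $n=6t$, and let $\varphi=1$ exactly when more than $3t$ features equal 1. This is voting among the rules $(f_i=0)\to0$ and $(f_i=1)\to1$. Each $M_P$ has at most $n+1$ distinct rows, so $\Lambda(\varphi)\le1+\log_2n$. The degree of $\varphi$ exceeds $n/2$ over every field, since a conjunction of $3t+1$ features is a subfunction.

Moreover, a linear combination of conjunctions equal to $\varphi$, over any field, has at least $(3/2)^t/(n+1)^2$ terms. To see this, independently set each feature to 0, set it to 1, or leave it free, with equal probabilities. With probability at least $(n+1)^{-2}$, each outcome occurs exactly $2t$ times. A conjunction of length greater than $t$ survives with probability less than $(2/3)^t$. If there were fewer terms, some balanced restriction would have degree at most $t$. But such a restriction has a conjunction of $t+1$ features as a subfunction.

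The third example shows why the analysis in [1] does not apply to rank. For the conjunction of $n$ features, $\Lambda=1-2^{-n}$. A single answer $f_i=1$ decreases the mean log-rank by only $2^{-n}$, whereas all $n$ such answers decrease it to zero. Thus, returns need not diminish.

## 4. Split Uncertainty Measures

In this section, we isolate four properties of rank and derive an inequality that replaces diminishing returns.

**Definition 6** *A split measure for $\varphi$ is a family of functions $\sigma_P:ES^+\to\{0,1,2,\dots\}$, one for each split $P$, with the following properties for all $P$ and all $\alpha\in ES^+$.*

- (S1) If $\alpha\subseteq\alpha'\in ES^+$, then $\sigma_P(\alpha')\le\sigma_P(\alpha)$.
- (S2) If $i\in I(\alpha)$, then $\sigma_P(\alpha)=\sigma_{P^i}(\alpha)$.
- (S3) If $\alpha\cup\beta\cup\beta'\in ES^+$, and $I(\beta)$ and $I(\beta')$ lie on opposite sides of $P$, then
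$$\sigma_P(\alpha\cup\beta)+\sigma_P(\alpha\cup\beta')\le\sigma_P(\alpha)+\sigma_P(\alpha\cup\beta\cup\beta').$$
- (S4) If $\alpha$ is terminal, then $\sigma_P(\alpha)=0$. If $f_i$ is essential for $\alpha$, then $\sigma_P(\alpha)+\sigma_{P^i}(\alpha)\ge1$.

*The potential of the split measure is $\Gamma(\alpha)=\mathbb E_P\,\ell(\sigma_P(\alpha))$.*

The potential is nonnegative and does not increase when equations are added.

An uncertainty measure with diminishing returns gives a split measure that does not depend on $P$. Here we understand diminishing returns as holding for every pair of nested systems. This is the form used in the proof of Lemma 4 of [1], although Definition 13 there states only the comparison with the empty system. Property (S3) is weaker, since it concerns only equations on opposite sides of a split.

**Lemma 2** (exchange inequality) *Let $(\sigma_P)$ be a split measure, $\alpha\in ES^+$, $I\subseteq[n]\setminus I(\alpha)$, and $\bar x,\bar y\in E_k^n$. Then, for every split $P$,*

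$$2\sigma_P(\alpha\cup\bar y_I)\le\sigma_P(\alpha)+\sigma_P(\alpha\cup\bar x_I)+\sum_{i\in I}\bigl(\sigma_{P^i}(\alpha)-\sigma_{P^i}(\alpha\cup\bar x_i)\bigr).$$

*Proof.* Denote the $i$th term of the sum by $e_i$. Let $J$ be either $I\cap P$ or $I\setminus P$. Take $i\in J$ and any $\eta\in ES^+$ with $I(\eta)=J\setminus\{i\}$. In the split $P^i$, the index $i$ and the set $I(\eta)$ lie on opposite sides. Therefore,

$$\begin{aligned}
\sigma_P(\alpha\cup\eta\cup\bar y_i)&=\sigma_{P^i}(\alpha\cup\eta\cup\bar y_i)&&\text{by (S2)}\\
&\le\sigma_{P^i}(\alpha\cup\eta)&&\text{by (S1)}\\
&\le\sigma_{P^i}(\alpha\cup\eta\cup\bar x_i)+e_i&&\text{by (S3)}\\
&=\sigma_P(\alpha\cup\eta\cup\bar x_i)+e_i&&\text{by (S2)}.
\end{aligned}$$

The number $e_i$ does not depend on $\eta$. We can thus replace $y_i$ by $x_i$ successively for all $i\in J$. Together with (S1), this gives

$$\sigma_P(\alpha\cup\bar y_I)\le\sigma_P(\alpha\cup\bar y_J)\le\sigma_P(\alpha\cup\bar x_J)+\sum_{i\in J}e_i.$$

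Add these inequalities for the two choices of $J$. It remains to note that, by (S3),

$$\sigma_P(\alpha\cup\bar x_{I\cap P})+\sigma_P(\alpha\cup\bar x_{I\setminus P})\le\sigma_P(\alpha)+\sigma_P(\alpha\cup\bar x_I).\qquad\square$$

We now pass to logarithms and average over the splits.

**Lemma 3** *Let $\Gamma$ be the potential of a split measure for $\varphi$. Let $\alpha\in ES^+$ be nonterminal, $I\subseteq[n]\setminus I(\alpha)$, and let $\bar x\in E_k^n$ be such that $\alpha\cup\bar x_I$ is terminal. Then, for every $\bar y\in E_k^n$,*

$$\Gamma(\alpha)-\Gamma(\alpha\cup\bar y_I)\ \ge\ 1-\sum_{i\in I}\bigl(\Gamma(\alpha)-\Gamma(\alpha\cup\bar x_i)\bigr).$$

*Proof.* Fix a split $P$. Put $s=\sigma_P(\alpha)$ and $s'=\sigma_P(\alpha\cup\bar y_I)$. For $i\in I$, put

$$a_i=\sigma_{P^i}(\alpha),\qquad a_i'=\sigma_{P^i}(\alpha\cup\bar x_i),\qquad\delta_i=\ell(a_i)-\ell(a_i').$$

By (S1), $s'\le s$ and $\delta_i\ge0$. By (S2) and (S1), $a_i'=\sigma_P(\alpha\cup\bar x_i)\le s$. We show that

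$$\ell(s)-\ell(s')+\sum_{i\in I}\delta_i\ge1.\tag{3}$$

(i) Let $s=0$. Then $s'=0$. Some feature $f_i$ with $i\in I$ is essential for $\alpha$. Otherwise, in any tuple from $E_k^n(\alpha)$ we could change the positions in $I$ to the values $x_i$, one at a time, without changing the solution, and $\alpha$ would be terminal. For this $i$, (S4) gives $a_i\ge1$, while $a_i'=0$. Hence $\delta_i\ge1$, and (3) holds.

(ii) Let $s\ge1$ and $s'=0$. Then $\ell(s)-\ell(s')\ge1$, and (3) holds.

(iii) Let $s\ge s'\ge1$. We first check that

$$a_i-a_i'\le s\,(2^{\delta_i}-1).$$

If $a_i'\ge1$, the left side equals $a_i'(2^{\delta_i}-1)$, and $a_i'\le s$. If $a_i'=0<a_i$, then $2^{\delta_i}-1=2a_i-1\ge a_i$. If $a_i=0$, both sides vanish.

By (S4), $\sigma_P(\alpha\cup\bar x_I)=0$. Lemma 2 now gives

$$2s'\le s\Bigl(1+\sum_{i\in I}(2^{\delta_i}-1)\Bigr)\le s\prod_{i\in I}2^{\delta_i}.$$

Taking logarithms, we obtain (3).

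Finally, average (3) over $P$. For each $i$, the map $P\mapsto P^i$ is a bijection. Hence the average of $\delta_i$ equals $\Gamma(\alpha)-\Gamma(\alpha\cup\bar x_i)$. □

## 5. A Greedy Algorithm for Modeling the Operation of a DDT

Let $\Gamma$ be the potential of a split measure for $\varphi$. The following algorithm describes the work of a DDT on an unknown tuple $\bar b$. Step 4(a) is the greedy choice of [1], and Step 4(b) is used when single queries guarantee too little progress. All ties are broken in a fixed way.

**Algorithm $\mathcal R$**

*Step 1:* Set $\alpha:=\varnothing$.

*Step 2:* If $\alpha$ is terminal, return the value of $\varphi$ on $E_k^n(\alpha)$ and stop.

*Step 3:* Construct a tuple $\bar x\in E_k^n(\alpha)$ by choosing, for each $i\notin I(\alpha)$, a value $x_i$ that maximizes $\Gamma(\alpha\cup\{f_i=x_i\})$. Put
$$g_i=\Gamma(\alpha)-\Gamma(\alpha\cup\bar x_i).$$
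Find a smallest set $I\subseteq[n]\setminus I(\alpha)$ such that $\alpha\cup\bar x_I$ is terminal. No queries are made in this step.

*Step 4:* Perform one of the following actions, and then go to Step 2.

(a) If $\sum_{i\in I}g_i\ge1/2$, query a feature $f_i$ with maximum $g_i$ and set $\alpha:=\alpha\cup\bar b_i$.

(b) Otherwise, query all features $f_i$ with $i\in I$ and set $\alpha:=\alpha\cup\bar b_I$.

**Theorem 4** *Let $\Gamma$ be the potential of a split measure for $\varphi$. Then Algorithm $\mathcal R$ describes a DDT that solves the task and has depth at most $2h^a(\varphi)\Gamma(\varnothing)$.*

*Proof.* In Step 3, the set $I$ is nonempty because $\alpha$ is nonterminal. Since $\bar x$ satisfies $\alpha$, we also have $|I|\le c(\bar x)\le h^a(\varphi)$. Every iteration queries a new feature, so the algorithm stops, and its answer is correct.

In case (a), the chosen feature has $g_i\ge1/(2|I|)\ge1/(2h^a(\varphi))$. By the choice of $x_i$, every answer decreases $\Gamma$ by at least $g_i$.

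In case (b), at most $h^a(\varphi)$ queries are made. By Lemma 3 with $\bar y=\bar b$, the potential decreases by more than $1/2$.

In both cases, the number of queries is at most $2h^a(\varphi)$ times the decrease of $\Gamma$. The total decrease along a path is at most $\Gamma(\varnothing)$. □

The same bound holds when the features have arbitrary positive costs and both depths are measured by total cost. In that case, choose a cheapest set $I$ in Step 3, and maximize $g_i$ per unit cost in Step 4(a). This maximum is at least $\sum_{i\in I}g_i$ divided by the cost of $I$, so the proof is unchanged.

A different choice of $\bar x$ gives a bound on the average depth.

**Theorem 5** *Let $\Gamma$ be the potential of a split measure for $\varphi$. Let $\mu$ be a product distribution under which each feature takes each value with probability at least $p>0$. Then*

$$h^d_\mu(\varphi)\le\frac2p\,h^a_\mu(\varphi)\,\Gamma(\varnothing).$$

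*Proof.* Modify Step 3 as follows. Among all $\bar x\in E_k^n(\alpha)$ and $I\subseteq[n]\setminus I(\alpha)$ for which $\alpha\cup\bar x_I$ is terminal, choose a pair with minimum $|I|$. Denote this minimum by $m(\alpha)$, and define $g_i$ by the same formula as before. Then

$$m(\alpha)\le c(\bar b)\quad\text{for every }\bar b\in E_k^n(\alpha).\tag{4}$$

Suppose that an iteration starts with the system $\alpha$. Conditioned on this event, the unqueried features retain their original distributions. In case (a), the answer is $x_i$ with probability at least $p$, so the expected decrease of $\Gamma$ is at least $p/(2m(\alpha))$. In case (b), there are $m(\alpha)$ queries, and the decrease exceeds $1/2$ by Lemma 3. In both cases, the number of queries is at most $(2/p)\,m(\alpha)$ times the conditional expected decrease.

Let $\alpha_0,\alpha_1,\dots$ be the successive systems for a random tuple $\bar b$. Summing over the iterations and using (4), we see that the expected number of queries is at most

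$$\frac2p\,\mathbb E\sum_j m(\alpha_j)\bigl(\Gamma(\alpha_j)-\Gamma(\alpha_{j+1})\bigr)\le\frac2p\,\Gamma(\varnothing)\,\mathbb E\,c(\bar b).\qquad\square$$

## 6. Comparison of DDTs and NDTs in Terms of Rank

We now show that every encoding gives a split measure, and apply the results of Section 5.

### 6.1. The Main Theorem

**Proposition 6** *For every encoding $\Phi$ of $\varphi$, the affine ranks $\rho_P$ form a split measure for $\varphi$.*

*Proof.* Deleting rows or columns cannot increase the affine rank, which gives (S1).

If $i\in I(\alpha)$, then $M_P(\Phi,\alpha)$ and $M_{P^i}(\Phi,\alpha)$ differ only in the names of their rows and columns. This gives (S2).

To prove (S3), assume without loss of generality that $I(\beta)\subseteq P$ and $I(\beta')\subseteq[n]\setminus P$. Let $U$ be the span of the differences of rows of $M_P(\Phi,\alpha)$. Let $U'\subseteq U$ be the corresponding span for the rows that agree with $\beta$. Let $\pi$ be the linear map that deletes the columns disagreeing with $\beta'$. Then

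$$\begin{aligned}
\rho_P(\alpha)-\rho_P(\alpha\cup\beta')&=\dim U-\dim\pi U=\dim(U\cap\ker\pi),\\
\rho_P(\alpha\cup\beta)-\rho_P(\alpha\cup\beta\cup\beta')&=\dim U'-\dim\pi U'=\dim(U'\cap\ker\pi).
\end{aligned}$$

The second quantity does not exceed the first, which is (S3). This is the usual argument for the Frobenius rank inequality.

If $\alpha$ is terminal, all rows coincide. If $f_i$ is essential for $\alpha$, then for whichever of $P$ and $P^i$ contains $i$, the matrix has two different rows. This proves (S4). □

The potential of this split measure satisfies $\Gamma(\varnothing)=\Lambda(\Phi)$. Theorems 4 and 5, Proposition 6, and inequality (2) therefore give the main result.

**Theorem 7** *Let $\varphi$ be a nonconstant map defined on all of $E_k^n$, and let $\Phi$ be an encoding of $\varphi$ over any field. Then*

$$h^a(\varphi)\le h^d(\varphi)\le2h^a(\varphi)\,\Lambda(\Phi)\le2h^a(\varphi)\bigl(1+\mathbb E_P\log_2\operatorname{rank}M_P(\Phi)\bigr).$$

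*If $\mu$ is a product distribution under which each feature takes each value with probability at least $p>0$, then $h^d_\mu(\varphi)\le(2/p)\,h^a_\mu(\varphi)\,\Lambda(\Phi)$.*

There is also a version in which only the zero patterns of the matrices are prescribed. It is related to Theorem 7 as rational degree is related to degree. The use of products of measures follows the construction for DNF/CNF pairs in [8].

**Theorem 8** *Let $\varphi$ be a nonconstant map defined on all of $E_k^n$. For each value $d$ of $\varphi$, let $\psi_d$ be a function from $E_k^n$ to a field such that $\psi_d(\bar b)\ne0$ if and only if $\varphi(\bar b)=d$. Put $R_P=\sum_d\operatorname{rank}M_P(\psi_d)$. Then*

$$h^d(\varphi)\le4h^a(\varphi)\,\mathbb E_P\log_2R_P.$$

*Proof.* Let $r_{d,P}(\alpha)=\operatorname{rank}M_P(\psi_d,\alpha)$. For each $d$, these functions satisfy (S1)-(S3). The proof is that of Proposition 6, with spans of rows in place of spans of differences. Define

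$$\sigma_P(\alpha)=\sum_{\{d,d'\}}r_{d,P}(\alpha)\,r_{d',P}(\alpha),$$

where the sum is over unordered pairs of different solutions. Properties (S1) and (S2) are immediate.

It suffices to check (S3) for one product. Let $u,u_1,u_2,u_{12}$ be the values of its first factor at $\alpha$, $\alpha\cup\beta$, $\alpha\cup\beta'$, and $\alpha\cup\beta\cup\beta'$. Define $v,v_1,v_2,v_{12}$ similarly for the second factor. By (S1) and (S3) for the factors,

$$\begin{aligned}
uv-u_1v_1&=(u-u_1)v+u_1(v-v_1)\\
&\ge(u_2-u_{12})v_2+u_{12}(v_2-v_{12})=u_2v_2-u_{12}v_{12}.
\end{aligned}$$

The rank $r_{d,P}(\alpha)$ is positive exactly when $\varphi$ takes the value $d$ on $E_k^n(\alpha)$. Hence $\sigma_P(\alpha)=0$ exactly when $\alpha$ is terminal, and (S4) holds.

Finally, $1\le\sigma_P(\varnothing)\le R_P^2/2$, so $\ell(\sigma_P(\varnothing))\le2\log_2R_P$. The statement follows from Theorem 4. □

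### 6.2. Consequences for General Maps

Let $\chi_P$ be the minimum number of combinatorial rectangles that partition $E_k^P\times E_k^{[n]\setminus P}$ and on each of which $\varphi$ is constant. Let $cc_P$ be the deterministic communication complexity of $\varphi$ for the split $P$, with the solution determined by the transcript. Then $\chi_P\le2^{cc_P}$ [19].

For an order $\tau$ of the features, let $w_\tau$ be the maximum, over its prefixes, of the number of different subfunctions obtained by fixing the features of the prefix. This is the number of states needed to compute $\varphi$ in one pass in the order $\tau$, when transitions may depend on the position.

**Corollary 1** *For every nonconstant map $\varphi$ defined on all of $E_k^n$, the following statements hold.*

*(a) $h^d(\varphi)\le2h^a(\varphi)(1+\mathbb E_P\log_2\chi_P)\le2h^a(\varphi)(1+\mathbb E_P\,cc_P)$.*

*(b) $h^d(\varphi)\le2h^a(\varphi)(1+\mathbb E_\tau\log_2w_\tau)$, where $\tau$ is a uniformly random order.*

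*(c) If $\varphi$ has an encoding $\Phi(\bar b)=\sum_{j=1}^m v_j\prod_{i=1}^n a_{ji}(b_i)$, with vectors $v_j$ and arbitrary scalar functions $a_{ji}$, then $h^d(\varphi)\le2h^a(\varphi)(1+\log_2m)$.*

*(d) If $\varphi$ is computed by a tree of depth $t$ in which each node asks how many equations of some consistent system are true, then $h^d(\varphi)\le2h^a(\varphi)(1+2t\log_2(n+1))$.*

*Proof.* In each case, we apply Theorem 7.

(a) For any encoding, a partition into $\chi_P$ rectangles expresses $M_P$ as a sum of $\chi_P$ matrices of rank at most one.

(b) Choose $\tau$ uniformly and, independently, a number $j$ with the binomial distribution with parameters $n$ and $1/2$. The prefix $P$ of length $j$ is a uniformly random split, and $M_P$ has at most $w_\tau$ distinct rows.

(c) Each summand has rank at most one for every split.

(d) At each node, the two players announce their parts of the count. There are at most $(n+1)^{2t}$ transcripts, so (a) applies. □

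Part (d) allows any mixture of majority, threshold, and modular questions about such counts, with different moduli in the same tree. Part (c) gives the comparison with degree mentioned in the introduction. Indeed, a $\pm1$-valued Boolean function of real degree $e$ has at most $4^e$ nonzero Fourier coefficients [20], and each character is a product of functions of one feature.

For monotone total Boolean functions, $C$ equals both the sensitivity $s$ and the block sensitivity $bs$. Moreover, $bs=O(R)$ and $bs=O(Q^2)$, where $R$ and $Q$ are the bounded-error randomized and quantum query complexities (see [6]). Combining these facts with Theorem 7, we obtain the following statement.

**Corollary 2** *Let $g$ be a nonconstant monotone total Boolean function, and let $\Lambda$ be its mean log-rank over any field. Then*

$$D(g)\le2s(g)\Lambda,\qquad D(g)=O(R(g)\Lambda),\qquad D(g)=O(Q(g)^2\Lambda).$$

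### 6.3. Consequences for DRSs

We return to the tasks of [1]. A set of rules is *applicable* for a tuple if all its rules are applicable for this tuple.

**Corollary 3** *Let $S$ be a DRS with $m$ rules and $t$ different decisions, and let $\varphi$ be a nonconstant solution map. Then $h^d(\varphi)\le2h^a(\varphi)(1+\log_2N)$ in each of the following cases.*

*(a) The solution lists the applicable sets from a given family $W$ of subsets of $S$, and $N=|W|$.*

*(b) The solution is the number of applicable rules, or the tuple of these numbers for the different decisions, and $N=m$.*

*(c) The solution is any function of the set of applicable rules, at most $q$ rules are simultaneously applicable, and $N=(m+1)^q$.*

*(d) The solution is any function of the numbers of applicable rules for the different decisions, at most $q$ rules of length greater than one are simultaneously applicable, and $N=(m+1)^{q+t}$.*

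*Proof.* For $w\subseteq S$, let $z_w$ be the indicator that $w$ is applicable. It is a product of functions of one feature. We use encodings over the rationals.

For (a), use $\sum_{w\in W}z_we_w$, where the $e_w$ are basis vectors. For (b), use $\sum_{r\in S}z_{\{r\}}v_r$, where $v_r$ is 1 or the basis vector corresponding to the decision of $r$. Both claims follow from Corollary 1(c).

For (c), write any encoding as a multilinear polynomial in the indicators of the rules, with vector coefficients. Monomials of degree greater than $q$ vanish on $E_k^n$. At most $(m+1)^q$ monomials remain, and Corollary 1(c) applies.

For (d), fix an encoding and a split $P$. For a row $u$, let $a(u)\in\{0,\dots,m\}^t$ count, by decision, the applicable rules of length one whose features lie in $P$. Expanding in the indicators of the longer rules gives

$$\Phi(u,v)=\sum_w z_w(u,v)\,A_{w,a(u)}(v)$$

for some vector-valued functions $A_{w,a}$. Here $w$ ranges over the sets of at most $q$ longer rules. Write $z_w(u,v)=z'_w(u)z''_w(v)$. Every row lies in the span of the functions $z''_wA_{w,a}$, and there are at most $(m+1)^{q+t}$ of them. Theorem 7 completes the proof. □

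Parts (c) and (d) cover the existence of an applicable rule, the set of decisions, and majority voting, under the stated restrictions. Proposition 1 shows that the dependence of the depth bound on $q$ cannot be made sublinear.

## 7. Conclusion

For every nonconstant solution map defined on all tuples, we proved that the ratio of the minimum depths of DDTs and NDTs is at most twice the mean log-rank of any encoding. The bound is optimal up to a constant factor. It is achieved by a greedy algorithm whose potential is defined in the same way for all tasks.

Several questions are not settled here. Algorithm $\mathcal R$ evaluates mean log-ranks and finds shortest certificates, and we do not show that it runs in polynomial time. We also do not know whether block sensitivity can replace certificate complexity for nonmonotone functions, or whether an analog of Corollary 1(a) holds for randomized communication.
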